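# A counterexample to the MORMAX theorem, and nearly tight exploration complexity bounds for RMAX-type algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

MORMAX (Szita & Szepesvári, 2010) is the standard example of a model-based learner whose number of exploratory steps is nearly linear in the number of states. For $N$ states, $K$ actions and rewards in $[0,1]$, its published bound is $\widetilde O(NK/(\epsilon^2(1-\gamma)^6))$. We show that this bound is false. If the discount factor is close enough to one and ties are broken in a fixed order, there are MDPs in which MORMAX, with probability arbitrarily close to one, errs on almost all of its steps forever. Changing the re-estimation rule cannot restore the bound. For $\gamma\ge1/2$ and small $\epsilon$, every RMAX-type algorithm, with any threshold and any tie-breaking, needs $\Omega(NK/(\epsilon^3(1-\gamma)^5))$ exploratory steps. For deterministic rewards, we give a repaired algorithm that attains this rate up to one logarithm. DELAYED Q-LEARNING with shorter batches attains it too.

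---

A learning agent has to try actions that turn out to be poor. Its *sample complexity of exploration* is the number of steps at which its behaviour is noticeably worse than optimal.

The classical way to keep this number small is that of RMAX. A state-action pair is treated as maximally rewarding until it has been tried $m$ times, and the observed transition frequencies are used afterwards. The usual analysis takes $m$ proportional to the number of states, which gives a quadratic bound. Szita & Szepesvári (2010) proposed a logarithmic $m$, together with a new estimate of a pair whenever its value drops. They stated a bound for this algorithm, MORMAX, that is linear in the number of states and improves on the bound for the model-free DELAYED Q-LEARNING. Their motivating question was whether keeping a model reduces exploration.

We prove that MORMAX has no finite sample complexity bound in general. The re-estimation itself causes the failure: RMAX with the same $m$ eventually stops making mistakes.

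We then determine what can be achieved by RMAX with an arbitrary re-estimation rule. Linear dependence on the number of states is possible, but the best dependence on a small accuracy $\epsilon$ is cubic. DELAYED Q-LEARNING reaches the same rate. In the worst case, therefore, no algorithm of this family improves on its model-free competitor by more than a logarithm.

## 1. Markov decision processes

A finite Markov decision process (MDP) has a set $X$ of $N$ states, a set of $K$ actions, and a discount factor $\gamma<1$. We write $z=(x,a)$ for a state-action pair. Trying $z$ gives the reward $R(z)\in[0,R_{\max}]$ and an *outcome*, the next state, drawn from an unknown distribution $P_z$. Rewards are deterministic throughout. We set $V_{\max}=R_{\max}/(1-\gamma)$ and denote the optimal value function by $V^*$.

### 1.1. Sample complexity of exploration

Let $\mathcal F_t$ be the history up to the arrival in state $x_t$. The value of a learning algorithm $\mathcal A$ at time $t$ is $V_t^{\mathcal A}=\mathbb E[\sum_{s\ge0}\gamma^sr_{t+s}\mid\mathcal F_t]$.

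**Definition 1 (Kakade, 2003)** *Step $t$ is a mistake if $V^{\mathcal A}_t<V^*(x_t)-\epsilon$. A sample complexity bound for $\mathcal A$ is a function of $\epsilon,\delta,N,K,\gamma,R_{\max}$ that, in every MDP with these parameters, bounds the number of mistakes with probability at least $1-\delta$.*

An algorithm with a polynomial bound is called PAC-MDP.

### 1.2. Previous sample complexity results

In this subsection $R_{\max}=1$, and $\widetilde O$ hides logarithms. RMAX (Brafman & Tennenholtz, 2002) has the bound $\widetilde O(N^2K/(\epsilon^3(1-\gamma)^6))$ (Kakade, 2003; Strehl et al., 2009). For DELAYED Q-LEARNING, Strehl et al. (2006) proved $\widetilde O(NK/(\epsilon^4(1-\gamma)^8))$. Dong et al. (2020) showed that with its original parameters it needs about $\epsilon^{-3}$ steps in some MDPs of constant size. Our Theorem 3(a) is a result of the same kind, for a wider class and with the dependence on all parameters.

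Lattimore & Hutter (2012) proved a lower bound of order $NK/(\epsilon^2(1-\gamma)^3)$ for all algorithms, and an upper bound that is larger by a factor $\widetilde O(N)$. Zhang, Zhou & Ji (2021) used exploration bonuses and growing batches to obtain $\widetilde O(NK/(\epsilon^2(1-\gamma)^{5.5}))$, and the optimal rate for very small $\epsilon$. Their criterion evaluates the current greedy policy. Both papers cite the MORMAX result as established, and we know of no earlier counterexample to it.

## 2. Modified RMAX algorithms

The model-based algorithms below act greedily with respect to $\widehat Q$, the optimal action-value function of their current model. We write $\widehat V(x)=\max_a\widehat Q(x,a)$. A pair tried fewer than $m$ times is *unknown*. It is modelled as a self-loop with reward $R_{\max}$, so its value is $V_{\max}$. A *known* pair has its true reward and an estimated next-state distribution, its *row*. RMAX keeps the row given by the first $m$ outcomes forever.

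**Algorithm 1** MORMAX (Szita & Szepesvári, 2010)

Set
$$\epsilon_2=\frac{(1-\gamma)\epsilon}{15\gamma},\qquad m=\left\lceil\frac{1800\gamma^2V_{\max}^2}{\epsilon^2(1-\gamma)^2}\ln\frac{144\gamma N^2K^2V_{\max}}{\delta\epsilon(1-\gamma)}\right\rceil .\tag{1}$$
Cut the outcomes of each pair into consecutive batches of length $m$. When a batch of $z$ is complete:

1. *Trigger.* Go on if this is the first batch of $z$, or if $\widehat Q_{prev}(z)-\widehat Q(z)>\gamma\epsilon_2$. Otherwise discard the batch.
2. *Trial.* Solve the model in which $z$ has its true reward and the row given by this batch, obtaining $Q'$. Adopt this model if $Q'(z)\le\widehat Q(z)$.
3. Set $\widehat Q_{prev}(z):=\widehat Q(z)$.

The published trigger also requires that an update was considered somewhere after the last one at $z$. A drop in $\widehat Q(z)$ implies this, so we have omitted the condition. The published algorithm does not specify how ties are broken.

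**Theorem 1** *Fix $\delta,\theta\in(0,1)$, and fix $\gamma$, $\epsilon>0$ and $\Lambda$ such that*
$$\epsilon\le\Lambda\le\min\left\{\frac{V_{\max}}{20},\ \frac{10^{-5}\,\epsilon}{\sqrt{1-\gamma}}\right\}.$$
*Let MORMAX break ties by a fixed order of the actions. There is a finite MDP in which, with probability at least $1-\theta$,*
$$\liminf_{L\to\infty}\frac1L\,\#\{t<L:\ V_t^{\mathrm{MORMAX}}<V^*(x_t)-\Lambda\}\ \ge\ 1-\theta .$$

Taking $\Lambda=\epsilon$ shows that the algorithm is not PAC-MDP. It fails for every $\epsilon\le V_{\max}/20$ once $1-\gamma\le10^{-10}$. Without re-estimation, permanent failure does not occur.

**Proposition 2** *Let $\gamma\ge1/2$ and $\epsilon\le V_{\max}$. In every MDP, RMAX with the threshold (1) and a fixed tie-breaking order makes finitely many mistakes with probability at least $1-\delta$.*

We next allow the trigger, the acceptance rule and the threshold to be changed.

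**Definition 2** *A greedy model-based algorithm as above is RMAX-type with threshold $m$ if, at all times, the row of each known pair is the empirical distribution of at least $m$ consecutive outcomes of that pair. The outcomes may be chosen, and ties broken, by any rule.*

This class contains RMAX, MORMAX, and the variant that keeps all its samples. It also contains the following repair, which we call RETEST. It compares the value of a pair with the fresh batch, using the test and the schedule of DELAYED Q-LEARNING. We list the two algorithms together.

**Algorithm 2** RETEST, and DELAYED Q-LEARNING (Strehl et al., 2006)

The batch length $m$ is an input. Set $\epsilon_1=(1-\gamma)\epsilon/9$, $\widehat Q\equiv V_{\max}$ and $t^*=-1$. Every pair starts *active*, with $\mathrm{last}(z)=-1$. At time $t$, try a greedy pair $z$ and observe the outcome $y$.

- If $z$ is inactive, activate it provided that $\mathrm{last}(z)<t^*$.
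- Otherwise add $y$ to the batch of $z$ and record $\widehat V(y)$. If the batch now has $m$ elements:
  1. Let $U$ be $R(z)$ plus $\gamma$ times the mean of the recorded values.
  2. If $\widehat Q(z)-U\ge2\epsilon_1$, *update* and set $t^*:=t$. RETEST also does this after the first batch of each pair.
  3. If there was no update and $\mathrm{last}(z)\ge t^*$, deactivate $z$.
  4. Set $\mathrm{last}(z):=t$ and empty the batch.

To update, RETEST gives $z$ its true reward and the row of the batch, and solves the new model. DELAYED Q-LEARNING sets $\widehat Q(z):=U+\epsilon_1$.

**Theorem 3** *There is a universal constant $c>0$ with the following property. Let $N,K\ge2$, $\gamma\ge1/2$ and $\epsilon\le cV_{\max}$, and put $B=NKV_{\max}/(\epsilon(1-\gamma))$.*

*(a) If $m\ge 2V_{\max}\ln B/(\epsilon(1-\gamma))$, there is an MDP in which every RMAX-type algorithm with threshold $m$ makes at least $c\,mB$ mistakes with probability at least $3/4$. So does DELAYED Q-LEARNING with batch length $m$.*

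*(b) If $m\le cV_{\max}^2/(\epsilon^2(1-\gamma))$, there is an MDP in which every RMAX-type algorithm with threshold $m$ makes infinitely many mistakes with probability at least $1/8$.*

With the threshold (1), part (a) exceeds the published MORMAX bound by a factor $R_{\max}/\epsilon$, up to logarithms. That bound therefore fails for every fixed $\gamma\ge1/2$ and every tie-breaking rule.

**Theorem 4** *Let $\epsilon\le V_{\max}$, $\delta\in(0,1)$ and*
$$m\ge m_0:=\frac{81V_{\max}^2}{\epsilon^2(1-\gamma)}\ln\frac{120N^2K^2V_{\max}}{\delta\epsilon(1-\gamma)} .$$
*In every MDP, with probability at least $1-\delta$, RETEST makes at most*
$$\frac{450\,NK\,m\,V_{\max}}{\epsilon(1-\gamma)}$$
*mistakes. The same holds for DELAYED Q-LEARNING.*

In the range of Theorem 3, this is tight up to a constant factor for every $m\ge m_0$ and $\delta\le1/2$.

**Corollary 5** *In the range of Theorem 3, let $\delta<1/8$ and $\epsilon\ln B\le cV_{\max}/2$. Every sample complexity bound for an RMAX-type algorithm is*
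$$\Omega\left(\frac{NKV_{\max}^3}{\epsilon^3(1-\gamma)^2}\right).$$
*RETEST and DELAYED Q-LEARNING with $m=\lceil m_0\rceil$ attain this up to a factor $O(\ln(B/\delta))$.*

Indeed, part (b) forces $m>cV_{\max}^2/(\epsilon^2(1-\gamma))$, and then part (a) applies. For $R_{\max}=1$ the rate is $NK/(\epsilon^3(1-\gamma)^5)$. Up to logarithms, it is smaller than $NK/(\epsilon^2(1-\gamma)^{5.5})$ when $\epsilon>\sqrt{1-\gamma}$.

## 3. Bounding sample complexity

We prove the results in the order stated. Proposition 2 uses the decoupling device of Agarwal et al. (2020). Theorem 4 draws on three known ideas:

- weighting Bellman errors by their size, as in the clipped pseudo-regret of Zhang, Zhou & Ji (2021);
- bounding total variance (Lattimore & Hutter, 2012; Azar et al., 2013);
- keeping a variance correction monotone (Zhang, Ji & Du, 2021).

### 3.1. Definitions

**Units.** All the algorithms are invariant under rescaling the rewards and $\epsilon$ together. We take $V_{\max}=1$, so rewards lie in $[0,1-\gamma]$. Let $H=1/(1-\gamma)$. For a distribution $p$ and a function $V$, write $pV=\sum_yp(y)V(y)$.

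**Outcome sequences.** Each pair $z$ has an infinite sequence of independent draws from $P_z$, and its $k$th trial reads the $k$th draw. Batches are thus defined even if the agent never completes them.

**Values do not increase.** Suppose the model is changed at a single pair $z$, and the new values satisfy $Q'(z)\le\widehat Q(z)$. Let $\Delta=\max(Q'-\widehat Q)_+$. The Bellman equations at the other pairs give $\Delta\le\gamma\Delta$, so $Q'\le\widehat Q$ everywhere. Hence the values of MORMAX never increase. A first batch is always adopted, because an unknown pair has value 1.

### 3.2. The counterexample

A hub sends the agent to one of $n$ identical *gadgets*. There the agent should take an *exit*, but it may also go back and draw again. The gadgets in the hub's first batch are explored in an order that causes no re-estimation. Almost all others are explored in an order that makes MORMAX estimate twice and keep the lower estimate. The hub's row then points only to gadgets that look unusually good. Their values hardly change afterwards, so the row is never checked.

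**Constants.** Put $q=1-\gamma$. The hypothesis of Theorem 1 gives $q\le10^{-10}$. Define the increasing function
$$v(p)=\frac{\gamma^3p}{1-\gamma^2(1-p)},\qquad\text{so that}\qquad v(q(1+\sigma))=\frac{\gamma^3(1+\sigma)}{1+\gamma+\gamma^2(1+\sigma)} .$$
We have $v(q)\ge0.32$ and $v(2q)\le1/2$. For $\sigma\in[0,1]$, the derivative of the last expression lies in $[1/10,1]$.

Let $u=v(q)-2\Lambda$, so $u>1/5$. Fix an integer $T$ with $\rho:=\gamma^T\le q^2\epsilon/30$. The trigger level is $\gamma\epsilon_2=q\epsilon/15$, which exceeds $\rho$. All these quantities stay fixed while $n\to\infty$.

**The MDP.** A *slow edge* to $x$ is an action that leads to $x$ through a private path of $T$ one-action states with zero rewards. A *paid path* is a private path of $T$ one-action states, each with reward $q$.

There is a hub $h$, which is the initial state, and a sweeper $s$. Each of the $n$ gadgets has a door $y$, an outlet $o_y$, and $\ell=n^3$ blocks. Block $i$ has the states $g_{y,i}$, $w_{y,i}$, $d_{y,i}$ and a paid path. Rewards not mentioned are zero.

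| State | Actions, in tie-breaking order |
|---|---|
| $h$ | a slow edge to each door; then *draw*, which pays $qu$ and leads to a uniformly random door |
| $y$ | *back*, which pays $qu$ and leads to $h$; then exits $1,\dots,\ell$, where exit $i$ leads to $g_{y,i}$ |
| $g_{y,i}$ | one action, leading to $w_{y,i}$ |
| $w_{y,i}$ | one action, leading to $g_{y,i}$ with probability $1-q$, and with probability $q$ (a *success*) through the paid path to $d_{y,i}$ |
| $d_{y,i}$ | a slow edge to $w_{y,i-1}$, where $w_{y,0}$ means $o_y$; then a direct edge to $o_y$ |
| $o_y$ | $\ell$ slow edges to $y$; then a direct edge to $s$ |
| $s$ | a slow edge to $w_{y,\ell}$ for each $y$; then a direct edge to $h$ |

We pad each state to $K=\ell+1$ actions with *idle* self-loops of reward zero, placed first in the order. We identify a one-action state with its non-idle pair.

Since $N=\Theta(n^4)$ and $K=\Theta(n^3)$, formula (1) gives
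$$m=(\mu+o(1))\ln n,\qquad \mu=\frac{25200\gamma^2}{\epsilon^2q^2}.$$

**Two levels.** Put $\sigma_-=\sqrt{4.5/(\mu q)}$, $\sigma_+=\sqrt{5.5/(\mu q)}$ and $q_\pm=q(1+\sigma_\pm)$. Then $\sigma_+\le\epsilon\sqrt q/60$ and $\sigma_+-\sigma_-\ge\epsilon\sqrt q/750$. By the bounds on the derivative of $v$ and on $\Lambda$,
$$v(q_+)-u\le3\Lambda,\qquad v(q_+)-v(q_-)\ge\frac{\epsilon\sqrt q}{7500}>7q\Lambda .\tag{2}$$

By Taylor's formula, the binary relative entropy $\mathrm{kl}(q_\pm,q)$ is within $2\%$ of $q\sigma_\pm^2/2$. Let $\hat p$ be the success frequency of a batch. Cramér's theorem gives $\mathbb P(\hat p\ge q_\pm)=\exp(-m\,\mathrm{kl}(q_\pm,q)+o(m))$. So, for large $n$,
$$\mathbb P(\hat p\ge q_-)\le n^{-2.1},\qquad \mathbb P(\hat p\ge q_+)\ge n^{-2.9}.\tag{3}$$

**The good event.** Let $\hat p^1_{y,i}$ and $\hat p^2_{y,i}$ be the success frequencies in the first two batches of $w_{y,i}$. Let $S_y=\max_i\hat p^1_{y,i}$, and let $y_1,y_2,\dots$ be the outcomes of *draw*. The following four events have probability tending to one.

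- **(G1)** The doors $y_1,\dots,y_{m+m^2}$ are distinct. This is likely because $m=O(\ln n)$.
- **(G2)** In every block, both frequencies lie in $(0,2q]$ and the smaller is below $q_-$. By (3) and Chernoff's bound, the failure probability is at most $n^4(n^{-4.2}+4e^{-mq/3})$.
- **(G3)** Every gadget has $S_y\ge q_+$. The failure probability is at most $n(1-n^{-2.9})^{n^3}$.
- **(G4)** Some $j\in(m,m+m^2]$ has $S_{y_j}\ge S^*:=\max_{i\le m}S_{y_i}$. Given (G1), these scores are independent and identically distributed, so the failure probability is at most $1/(1+m)$.

We follow the algorithm on their intersection.

**Forced moves.** On its first arrival in a state, the agent tries each idle action $m$ times. This changes no state value. A known idle action has value $\gamma\widehat V(x)$, so it is never chosen again while $\widehat V(x)>0$.

We always have $\widehat Q(h,\textit{draw})\ge u$, because alternating *draw* and *back* earns $qu$ per step unless an unknown pair is met. If no stored success frequency is zero, every state leads in the model to $h$ or to an unknown pair, so all values are positive. We shall see that only $\hat p^1$ and $\hat p^2$ are ever stored. By (G2) we may therefore ignore idle actions.

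Outside paid paths, known actions have value below 1. So the agent takes the first unknown action of its state whenever there is one.

After $m$ traversals, a slow edge and its whole path are known, and its value is at most $\rho$. The last actions of $h$, $s$, $o_y$ and $d_{y,i}$ always have value at least $\gamma^3u>\rho$. In these four kinds of state, the agent thus uses each slow edge exactly $m$ times, in order, and takes the last action from then on.

In particular, the run begins with $m$ visits to each door, each followed by *back*. When the first draw is made, every *back* is known and no exit has been tried.

**The value of a block.** Let $J$ be the model value of the first state of a block's paid path. At all times $1-\rho\le J\le1$. Suppose that $g$ and $w$ are known and the stored success frequency is $\hat p$. The Bellman equations give
$$\widehat Q(w)=\gamma^{-2}v(\hat p)J,\tag{4}$$
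and a known exit to this block has value $v(\hat p)J$. While $\hat p$ is unchanged, (4) varies by at most $\rho$. This proves:

> (★) If $\widehat Q_{prev}(w)$ is set at a time when $g$ is known, the trigger never fires at $w$ again.

**Opening a gadget from the front.** Suppose a draw brings the agent to a gadget whose blocks are untouched. It takes exit 1 for $m$ rounds, then exit 2, and so on. A round that starts with exit $i$ visits only blocks of index at most $i$, reaches $o_y$, and returns to $y$ by a slow edge. There are exactly enough slow edges for all $\ell m$ rounds. The agent ends at $y$ with all exits known.

Block $i$ is untouched before the rounds of exit $i$, and during these rounds it is entered only at $g$. Its trials therefore come in the order $g,w,g,w,\dots$, so $g$ becomes known before $w$. By (★), the block keeps $\hat p^1$ forever. From then on,
$$\text{the best exit at }y\text{ has value in }[v(S_y)-\rho,\ v(S_y)].\tag{5}$$

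**Opening a gadget from the rear.** Suppose instead that the sweeper sends the agent to an untouched gadget. The agent passes through blocks $\ell,\dots,1$, entering each at $w$, and goes on to $o_y$ and $y$. It then performs the $\ell m$ exit rounds. At the end of the last round the slow edges of $o_y$ are used up, so it returns to $s$. The other $m-1$ trips from $s$ into this gadget return to $s$ without visiting $y$.

Until the rounds of exit $i$ are over, the trials in block $i$ now come in the order $w,g,w,g,\dots$. So $w$ becomes known while $g$ still has value 1, and $\widehat Q_{prev}(w)\ge\gamma(1-\rho)$. The pair $g$ becomes known before the next trial of $w$.

The block is entered $m$ times through its exit and $m$ times through a slow edge. Hence $w$ completes a second batch before the sweeper has finished with this gadget. At that moment $\widehat Q(w)\le\gamma^{-2}v(2q)<0.52$, so the trigger fires. MORMAX keeps the lower of the two values, and by (★) it never re-estimates $w$ again. By (4), (G2) and monotonicity, from then on
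$$\text{every exit at }y\text{ has value at most }v(q_-).\tag{6}$$

**The hub's row is permanent.** The first $m-1$ draws open distinct gadgets from the front. After each opening the agent chooses *back*, whose value is at least $\gamma$ because *draw* is still unknown. The $m$th draw stores the uniform distribution on $y_1,\dots,y_m$.

Let $E_j$ be the value of the best exit at $y_j$. While this row is in use,
$$\widehat V(h)=\widehat Q(h,\textit{draw})=qu+\frac\gamma m\sum_{j=1}^m\max\{E_j,\ qu+\gamma\widehat V(h)\}.\tag{7}$$
After the row is stored, $E_1,\dots,E_{m-1}$ fall by at most $\rho$, by (5), and $E_m$ falls by at most 1. So the total later drop $\Delta$ of (7) satisfies $\Delta\le\rho+1/m+\gamma\Delta$. Both $\rho$ and $1/m$ are at most $q^2\epsilon/30$, which gives $\Delta\le q\epsilon/15=\gamma\epsilon_2$. The trigger never fires at *draw* again.

**The sweep starts early.** The agent keeps opening new gadgets from the front until, after some opening, it prefers an exit to *back*. This happens no later than at the index $j$ of (G4). At that point (7) gives $\widehat V(h)\le v(S^*)$, so *back* has value at most
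$$qu+\gamma v(S^*)\le v(S^*)-2q\Lambda<v(S_{y_j})-\rho .$$

The exit takes the agent through the outlet to $s$. The sweeper then opens every remaining gadget from the rear. Its trips into gadgets that are already open return to $s$ without visiting the door. At the end of the sweep all gadgets are open, and at most $m+m^2$ were opened from the front.

**Counting the mistakes.** After the sweep, no row of a random pair can change, whatever the later outcomes are. By (5), (7) and (G3), $\widehat V(h)\ge qu+\gamma(v(q_+)-\rho)$. By (2), *back* therefore has value at least
$$v(q_+)-2q\,(v(q_+)-u)-\rho\ \ge\ v(q_+)-7q\Lambda\ >\ v(q_-).$$
By (6), the agent chooses *back* at every rear-opened door forever.

A draw hits a front-opened door with probability at most $\pi_n=(m+m^2)/n$. If $x_t$ is the hub or a rear-opened door, the agent earns $qu$ per step until this happens. Hence
$$V_t^{\mathrm{MORMAX}}\le u+\pi_n/q .$$
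In the true MDP, every exit is worth at least $v(q)-\rho=u+2\Lambda-\rho$. At the same states, therefore, $V^*(x_t)\ge u+\gamma(2\Lambda-\rho)$. Since $\pi_n\to0$, the loss exceeds $\Lambda$ for large $n$.

All other steps belong to trips from a front-opened door back to $h$. The slow edges are used up, so such a trip visits at most one block and has expected length at most $2/q+T+4$. By the strong law of large numbers, these steps have upper density at most $\pi_n(2/q+T+4)$, which tends to zero. Taking $n$ large proves Theorem 1. ∎

### 3.3. Convergence without re-estimation

Let $\bar P_z$ be the empirical distribution of the first $m$ entries in the outcome sequence of $z$. Let $\bar V$ and $\bar Q$ be the optimal values of the model with all these rows and the true rewards.

**Decoupling.** Let $V^{z,b}$ solve the Bellman optimality equations of this model with the value of $z$ pinned to $b\in[0,1]$. This function is independent of $\bar P_z$ and is 1-Lipschitz in $b$. It equals $\bar V$ when $b=\bar Q(z)$.

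Apply Hoeffding's inequality to every $z$ and every $b$ in a grid of spacing $\epsilon_2$. Except with probability $2NK(2+1/\epsilon_2)e^{-2m\epsilon_2^2}\le\delta$,
$$|(\bar P_z-P_z)\bar V|\le3\epsilon_2\quad\text{for all }z.\tag{8}$$
This implies $\bar V\ge V^*-3\gamma\epsilon_2H=V^*-\epsilon/5$.

**The final policy.** RMAX changes its model finitely often. Almost surely, it ends up following a fixed policy $\pi$ in a closed class $C$ of the true chain, with all pairs $(x,\pi(x))$, $x\in C$, known. From then on its value is $V^\pi(x_t)$.

The empirical rows of these pairs are supported in $C$. On $C$, therefore, $\widehat V$ is the value of $\pi$ under $\bar P$, which is at most $\bar V$. Also $\widehat V\ge\bar V$, because unknown pairs have value 1. So on $C$, $\bar V$ solves the evaluation equations of $\pi$ under $\bar P$. By (8), $V^\pi\ge\bar V-\epsilon/5\ge V^*-2\epsilon/5$ on $C$. This proves Proposition 2. ∎

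### 3.4. The cost of a threshold

**Large thresholds.** Take an initial state $x_0$ and $N-1$ leaves. Every action at a leaf returns to $x_0$ with reward zero. Put $u=4\epsilon$ and $p=40\epsilon(1-\gamma)$.

At $x_0$, the action *search* pays nothing. It moves to a uniformly random leaf with probability $p$ and stays otherwise. The other actions, the *rests*, are self-loops paying $(1-\gamma)u$. Thus $V^*\ge\gamma u$ everywhere.

Let $t_0=\lfloor(N-1)Km/(2p)\rfloor$, which is of order $mB$. Consider the first $t_0$ entries in the outcome sequence of *search*. By Chernoff's bounds, the following hold except with probability $Ne^{-Km/6}+t_0^2e^{-mp/8}$:

- every leaf occurs fewer than $Km$ times;
- in every window of at least $m$ consecutive entries, leaves have frequency $\hat p\ge p/2$.

To bound this probability, put $k=m\epsilon(1-\gamma)\ge2\ln B$. The second term is at most $B^4k^2e^{-5k}\le B^{-4}$, and the sum is below $1/100$ for small $c$.

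On this event, every leaf keeps value 1 up to time $t_0$. For $\epsilon\le1/40$ and $\hat p\ge p/2$,
$$\gamma\big(\hat p+(1-\hat p)\,8\epsilon\big)\ge8\epsilon .$$
So $\widehat V(x_0)\ge8\epsilon=2u$ up to time $t_0$. For an RMAX-type algorithm this follows from the Bellman equation, and for DELAYED Q-LEARNING by induction on the updates.

**Rests are rare.** For an RMAX-type algorithm, a known rest has value $(1-\gamma)u+\gamma\widehat V(x_0)<\widehat V(x_0)$. It therefore rests at most $Km$ times before $t_0$.

DELAYED Q-LEARNING chooses a rest $z$ only when $\widehat Q(z)=\widehat V(x_0)\ge2u$. Each batch of $z$ then has $\widehat Q(z)-U=(1-\gamma)(\widehat Q(z)-u)\ge2\epsilon_1$. The resulting update multiplies $\widehat Q(z)-u$ by at most $1-(1-\gamma)/2$. So there are at most $2KmH\ln(1/\epsilon)$ rests before $t_0$.

For small $c$, both counts are at most $t_0/100$, and so is $H$. Let $S$ be the number of rests before $t_0$. Allowing for the exceptional event, $\mathbb ES\le t_0/50$. Only rests pay, so
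$$\sum_{t<t_0}\mathbb EV_t^{\mathcal A}\le u\,(\mathbb ES+H).$$
A step that is not a mistake has $V_t^{\mathcal A}\ge\gamma u-\epsilon\ge u/4$. The expected number of such steps before $t_0$ is thus at most $0.12\,t_0$. By Markov's inequality, with probability at least $3/4$ there are at least $t_0/2$ mistakes. This proves part (a).

**Small thresholds.** Use two states $x_0,x_1$, and make the others unreachable. Put $u=1/5+\epsilon$, $p_0=(1-\gamma)/(4\gamma)$ and $p=p_0(1+32\epsilon)$.

At $x_0$, *search* pays nothing, moves to $x_1$ with probability $p$, and stays otherwise. The other actions are rests paying $(1-\gamma)u$. At $x_1$, all actions pay $1-\gamma$, return to $x_0$ with probability $\epsilon(1-\gamma)$, and stay otherwise. So $V^*(x_1)\ge1-\epsilon$.

Let $b(p)=\gamma p/(1-\gamma+\gamma p)$. Then $b(p_0)=1/5$ and $b(p)\ge1/5+4\epsilon$. Searching until success shows that $V^*(x_0)\ge b(p)(1-\epsilon)\ge u+2\epsilon$.

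The agent first tries each action at $x_0$ exactly $m$ times. Suppose the success frequency $\hat p$ of *search* is then at most $p_0$. Since $b(\hat p)<u$ and $\widehat V(x_1)\le1$, resting is strictly better in the model. No further sample of *search* is collected, so its row cannot change. The agent rests forever, and each of these steps is a mistake.

It remains to bound the probability that $\hat p\le p_0$. Greenberg & Mohri (2014) proved that a binomial variable with parameters $m$ and $p'>1/m$ is at least its mean with probability greater than $1/4$. Applied to the failures, this gives $\mathbb P(\hat p\le p_0)>1/4$ when the success probability is $p_0$. The case $m=1$ is immediate.

Moreover, $\mathrm{kl}(p,p_0)\le(p-p_0)^2/(p_0(1-p_0))=O(\epsilon^2(1-\gamma))$. For small $c$, Pinsker's inequality shows that replacing $p_0$ by $p$ changes the probability by at most $1/8$. This proves part (b). ∎

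### 3.5. The number of non-optimal steps after the repair

We treat both versions of Algorithm 2 together. Write $Q_t,V_t$ for the values at the start of step $t$, and $z_t$ for the pair tried.

**Updates and batches.** Values stay in $[0,1]$ and never increase. This is clear for DELAYED Q-LEARNING. For RETEST, by induction, a new row $\tilde p$ satisfies $R(z)+\gamma\tilde pV_t\le U\le Q_t(z)$. So the new Bellman operator maps $Q_t$ below itself. Its fixed point satisfies $Q_{t+1}\le Q_t$ and $Q_{t+1}(z)\le U$.

For both algorithms, whether or not there is an update, a batch of $z$ that ends at time $t$ leaves
$$Q_{t+1}(z)\le U+2\epsilon_1.\tag{9}$$

Every update of a pair after its first lowers its value by at least $\epsilon_1$. So there are at most $\kappa=NK(1+1/\epsilon_1)$ updates in all. Batch $k+1$ of a pair begins only if some update has occurred since batch $k-1$ ended, or since the start if $k=1$. Each pair therefore begins at most $2\kappa+1\le3\kappa$ batches.

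**A change of scale.** Let $\lambda=\epsilon/9$ and define
$$P_z^\pm V=P_zV\pm\lambda\operatorname{Var}_{P_z}(V),\qquad f(v)=v-2\lambda v(1-v).$$
The map $P_z^+$ is monotone on $[0,1]^X$, since its partial derivatives are $P_z(y)\,(1+2\lambda(V(y)-P_zV))\ge0$.

The function $f$ is convex and increasing, and maps $[0,1]$ onto itself. Its slope is at most $1+2\lambda\le\sqrt2$, and $v-\lambda/2\le f(v)\le v$. Also $P_zf(V)=f(P_zV)+2\lambda\operatorname{Var}_{P_z}(V)$.

Now $R(z)+\gamma P_zV$ is a convex combination of $HR(z)\in[0,1]$ and $P_zV$. Hence, for $V\in[0,1]^X$,
$$f\big(R(z)+\gamma P_zV\big)\le R(z)+\gamma P_zf(V)-2\gamma\lambda\operatorname{Var}_{P_z}(V).\tag{10}$$

**The good event.** Let $W=f(V^*)$. For a batch of $z$ that begins at time $\tau$ and has empirical distribution $\tilde p$, we require
$$\tilde pV_\tau\le P_z^+V_\tau+\epsilon_1,\qquad \tilde pW\ge P_z^-W-\epsilon_1.\tag{11}$$
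Both functions are determined before the batch is drawn. The inequality $e^x\le1+x+x^2$ for $x\le1$ gives $P_ze^{\pm\lambda(V-P_zV)}\le e^{\lambda^2\operatorname{Var}_{P_z}(V)}$. By Chernoff's method, each requirement fails with probability at most $e^{-m\lambda\epsilon_1}$.

There are at most $6NK\kappa$ requirements, and $\kappa\le10NKH/\epsilon$. Since $m\ge m_0$, they all hold on an event $G$ of probability at least $1-\delta/2$.

**Near-optimism.** Let $z=(x,a)$, where $a$ is optimal at $x$. We have $\operatorname{Var}_{P_z}(W)\le2\operatorname{Var}_{P_z}(V^*)$, so (10) gives $W(x)\le R(z)+\gamma P_z^-W$. On $G$, every batch of $z$ therefore satisfies
$$R(z)+\gamma\tilde pW\ge W(x)-\epsilon_1 .$$
For DELAYED Q-LEARNING, induction gives $Q_t(z)\ge W(x)$ for all such $z$, and hence $V_t\ge W$. For RETEST, the quantity $\Delta=\max(W-V_t)_+$ satisfies $\Delta\le\epsilon_1+\gamma\Delta$. In both cases, on $G$,
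$$f(V_t)\ge V^*-\lambda-H\epsilon_1.\tag{12}$$

**Lemma 6** *Let $\phi_t=\big(Q_t(z_t)-R(z_t)-\gamma P^+_{z_t}V_t-3\epsilon_1\big)_+$. On $G$, we have $\sum_t\phi_t\le4NKm$.*

*Proof.* Fix $z$. The values recorded during a batch that begins at time $\tau$ are bounded by the corresponding values of $V_\tau$. By (9) and (11), the batch leaves $z$ with value at most
$$R(z)+\gamma P_z^+V_\tau+3\epsilon_1.\tag{13}$$

Let $t_1<t_2<\dots$ be the times at which $z$ is tried, and consider $t=t_j$ such that $t_{j+2m}$ exists. The schedule leaves two cases.

In the first case, $t$ lies in a batch that ends with deactivation, or $z$ is inactive at time $t$ and stays so. Then the values were equal to $Q_t$ throughout a batch of $z$ that ended without an update. By (13), $\phi_t=0$.

In the second case, a batch of $z$ begins at some time $\tau$ with $t<\tau\le t_{j+m}$. It ends before $t_{j+2m}$. Since $P_z^+V_\tau\le P_z^+V_t$, (13) gives
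$$\phi_t\le Q_{t_j}(z)-Q_{t_{j+2m}}(z).$$

These differences are nonnegative, and their sum over $j$ telescopes to at most $2m$. The last $2m$ trials, if there are finitely many, contribute at most $2m$ more. Summing over $z$ proves the lemma. ∎

**A recursion for the loss.** By greediness and the definition of $\phi_t$,
$$V_t(x_t)\le R(z_t)+\gamma P_{z_t}V_t+\gamma\lambda\operatorname{Var}_{P_{z_t}}(V_t)+3\epsilon_1+\phi_t .$$
Apply $f$, whose slope is at most 2, and use (10). The variance terms cancel, leaving
$$f(V_t(x_t))\le R(z_t)+\gamma P_{z_t}f(V_t)+6\epsilon_1+2\phi_t .$$
Define
$$Y_t=\big(f(V_t(x_t))-V_t^{\mathcal A}-6H\epsilon_1\big)_+\in[0,1],$$
$$\xi_t=2\phi_t+f(V_t(x_{t+1}))-f(V_{t+1}(x_{t+1}))\in[0,3].$$
Since $V_t^{\mathcal A}=\mathbb E[R(z_t)+\gamma V_{t+1}^{\mathcal A}\mid\mathcal F_t]$, we obtain
$$Y_t\le\mathbb E[\xi_t+\gamma Y_{t+1}\mid\mathcal F_t].\tag{14}$$
This inequality does not depend on $G$. On $G$, Lemma 6 and monotonicity give $\sum_t\xi_t\le8NKm+N$.

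**Counting non-optimal steps.** For $\xi\in[0,3]$ we have $4(1-e^{-\xi})\ge\xi$. With (14), this gives
$$\mathbb E\big[e^{-\xi_t}(5-\gamma Y_{t+1})\mid\mathcal F_t\big]\le5-Y_t\le(5-\gamma Y_t)\,e^{-(1-\gamma)Y_t/5}.$$
So
$$(5-\gamma Y_t)\exp\sum_{s<t}\left(\frac{(1-\gamma)Y_s}5-\xi_s\right)$$
is a nonnegative supermartingale whose initial value is at most 5. By the maximal inequality, it stays below $10/\delta$ with probability at least $1-\delta/2$. Intersecting with $G$, we get, with probability at least $1-\delta$,
$$\sum_tY_t\le5H\big(8NKm+N+\ln(3/\delta)\big)\le50HNKm .$$
By (12), every mistake has $Y_t\ge\epsilon-\lambda-7H\epsilon_1=\epsilon/9$. There are thus at most $450HNKm/\epsilon$ mistakes, which proves Theorem 4. ∎

## 4. Discussion

The two negative theorems correspond to two separate gaps in the published analysis.

The first gap is in its Section 3.3, which argues that a pair is accurately modelled if two batches pass without an update. The argument identifies the empirical distribution of a fresh batch with the row in the model. When the trigger does not fire, however, the batch is discarded and nothing is learned about the row. The hub in Theorem 1 is such a pair.

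The second gap is its Lemma 3, which is stated without proof. Its bound lacks the factor $V_{\max}/\epsilon$ for the time spent waiting to reach an unknown pair. Theorem 3(a) shows that this factor is real.

The central idea of Szita and Szepesvári survives. Fresh batches of logarithmic size, with monotone values, do give a model-based algorithm whose sample complexity is nearly linear in $N$, provided the decision to re-estimate examines the new data. The claimed advantage over DELAYED Q-LEARNING does not survive. For each batch length $m\ge m_0$, RETEST and DELAYED Q-LEARNING have the same worst-case complexity up to constants, in the range of Theorem 3.

Our results have limits. Theorem 1 uses a fixed tie-breaking order, a discount factor extremely close to one, and a very large MDP. We have not optimized its constants, and it says little about typical problems. Whether permanent failure is possible with uniformly random tie-breaking remains open. Corollary 5 concerns RMAX-type algorithms only. Methods with exploration bonuses lie outside Definition 2, and they do achieve quadratic dependence on $1/\epsilon$.
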